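# Causal Inference in Metric Spaces with Same-Sample Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are networks, distributions, or other random objects, a treatment effect can be described by the change in probability of each metric ball. Song and Zhang (2026) gave simultaneous confidence bands for these profile causal effects when the ball centers, or anchors, are chosen independently of the analysis sample. They left open same-sample anchors and uniformity near degenerate laws. We settle both questions. In every separable metric space, with no entropy condition, the multiplier band remains valid over all radii and all anchors computed by prespecified rules from any $k$ of the $n$ observations. Coverage needs no variance lower bound, and the bootstrap quantile is asymptotically exact as soon as one coordinate is nondegenerate. With nondegenerate scores and accurate nuisance estimates, $k$ may grow like $n^{1/3}$ up to logarithms. This exponent is sharp: beyond it, coverage can tend to zero although the band with independently generated anchors is exact. The main tool is an additive decoupling inequality for maxima indexed by the sample itself.

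## 1 Introduction

A treatment can reshape a connectivity graph or a distribution of waiting times without moving its mean. For outcomes in a metric space $(\Omega,d)$, Song and Zhang [1] record such changes through the *profile causal effect*
$$
\Delta(\omega,t)=\Pr\{d(\omega,Y(1))\le t\}-\Pr\{d(\omega,Y(0))\le t\}.
$$
Each anchor $\omega$ and radius $t$ defines a binary treatment effect. The statistical problem is to cover many of these effects at once.

Their main result [1, Theorem 5.1 and Corollary 5.2] does so on a finite grid that is independent of the analysis sample. It assumes a variance lower bound at every cell, a rate for the estimated correlation matrix, and $\log^7(Nn)=o(n)$ for $N$ candidate cells. A second result [1, Theorem 5.3] covers all radii for a fixed law and a fixed set of independent anchors.

In an abstract space the natural anchors are the observed objects, so independence costs data. Several experiments in [1] reserve half of the sample for design. That paper lists three open problems: same-sample anchor search, uniformity near degenerate laws, and a continuum of anchors.

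Using the outcomes as anchors breaks the usual argument. Each observation then indexes some coordinates and also contributes to all of them. Conditioning on the anchors fixes every outcome, while the class of all balls can be too large for uniform convergence. A union bound gives the order of the maximal error but not its distribution.

We make four contributions.

(i) **Same-sample simultaneous inference.** We prove Gaussian approximation and bootstrap validity over all radii at anchors generated by the analysis sample. Coverage is uniform over laws with vanishing variances, and no correlation condition is needed (Theorem 5.1).

(ii) **A decoupling inequality.** Generating the index set of a maximum from $k$-tuples of the sample changes its law by $O(k\beta)$ in Wasserstein distance, where $\beta$ bounds the influence of one summand (Theorem 5.3).

(iii) **A sharp exponent.** The band can fail completely when $k$ exceeds $n^{1/3}$, solely because the data are reused (Theorem 6.1).

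(iv) **A continuum of anchors.** The cutoff computed at the observed anchors also covers all anchors outside a set of outcome probability about $1/n$. Some exceptional set is unavoidable for shrinking bands that are valid over all laws (Proposition 5.6).

## 2 Related Work

**Metric statistics and random objects.** Distance profiles are developed in [2], where the uniform limit theory uses entropy conditions. Ball divergence [3] averages over balls centered at observations. The closest maximum-type statistic is that of Lan et al. [4], who test equality of multivariate distributions by maximizing a standardized difference of neighborhood frequencies over the observations. We obtain bands under arbitrary effects, with confounding, in any separable metric space.

**Simultaneous inference with estimated nuisances.** Bands for many or functional parameters are available for nonrandom index sets under entropy conditions [5, 6]. Zenati and Gretton [7] learn test locations for distributional effects on a separate split, and report over-rejection without the split. We handle selection by covering every candidate simultaneously, as in [8]. Here the candidate family is itself random.

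**High-dimensional Gaussian approximation.** The theory begun in [9] now has a sharp bound for arbitrary covariance [10] and relative-error versions [11]. Vijaykumar [12] shows that one nondegenerate coordinate suffices for anti-concentration of absolute maxima. These results concern coordinates fixed independently of the summands. Our improved power of the log-dimension comes from [10], combined with the known device of studying a statistic jointly with finitely many bootstrap replicates [14]. We treat large and small variances separately, as in [13].

**Sample compression and decoupling.** Conditioning on the $k$ observations that define a function and taking a union bound is the sample compression argument [15, 16]. We use it for remainder terms. Classical decoupling [17] compares tails up to multiplicative constants. Exact coverage requires an additive error smaller than the fluctuations of the maximum, which we obtain from a Lindeberg replacement with a penalty on the indices.

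## 3 Preliminaries

Let $O_i=(X_i,A_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d. with law $P$. Here $X$ is a covariate, $A\in\{0,1\}$ is the treatment, and $Y$ lies in a separable metric space $(\Omega,d)$. For $I=(i_1,\dots,i_k)\in[n]^k$, write $O_I=(O_{i_1},\dots,O_{i_k})$. Let $P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. In $Pf$ and $\|f\|_{P,2}$, a random function $f$ is held fixed.

A *cell* is an anchor–radius pair $g=(\omega,t)$. A *path* is a set of cells $\{\omega\}\times\mathcal T$, where $\mathcal T\subseteq[0,\infty)$ is a nonempty closed interval, possibly a single point or a half-line.

**Definition 3.1 (Generated design).** A design of *order* $k\ge0$ and *size* $N$ consists of nonrandom maps $\Gamma_1,\dots,\Gamma_N$ from $k$-tuples of observations to paths, with measurable anchors and endpoints. Its grid is
$$
\mathcal G_n=\bigcup_{\nu\le N}\ \bigcup_{I\in[n]^k}\Gamma_\nu(O_I).
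$$

Order zero gives the designs of [1], after conditioning on their auxiliary information. The *observed-anchor design* has $k=N=1$ and
$$
\mathcal G_n=\{Y_1,\dots,Y_n\}\times[0,\infty).
$$
Higher orders allow, for example, barycenters of any $k$ outcomes. The maps may use treatments and covariates, and need not be continuous.

The space, law, design, and learners may all change with $n$. The overlap constant $\epsilon$, number of folds $J$, level $\alpha\in(0,1)$, and floor $c_{\min}>0$ introduced below are fixed. Constants $C$ depend only on these unless stated otherwise.

## 4 Causal Framework and Identification

Let $Z(g)=\mathbf 1\{d(\omega,Y)\le t\}$, $\pi(x)=\Pr(A=1\mid X=x)$, and $m_a(g;x)=\mathbb E\{Z(g)\mid A=a,X=x\}$. For working nuisances $\tilde\eta=(\tilde\pi,\tilde m_0,\tilde m_1)$, the augmented inverse-probability score is
$$
\phi(O;g,\tilde\eta)=\tilde m_1(g;X)-\tilde m_0(g;X)+\Big\{\frac A{\tilde\pi(X)}-\frac{1-A}{1-\tilde\pi(X)}\Big\}\{Z(g)-\tilde m_A(g;X)\}.
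$$
Under the identification condition (B1) below, the standard bias identity [1, Appendix A; 18] reads
$$
P\phi(\cdot;g,\tilde\eta)-\Delta(g)=P\Big[(\tilde\pi-\pi)\Big\{\frac{\tilde m_1-m_1}{\tilde\pi}+\frac{\tilde m_0-m_0}{1-\tilde\pi}\Big\}\Big].\tag{1}
$$
Our target is the population function $\Delta$, evaluated at the random cells of $\mathcal G_n$.

## 5 Estimation and Inference

### 5.1 Same-Sample Inference

**Estimator and band.** Split $[n]$ into $J$ folds independently of the data. Fit $\hat\eta_j=(\hat\pi_j,\hat m_{0,j},\hat m_{1,j})$ without fold $j$. Each fitted regression is a function of $(g,x)$ and can be evaluated at anchors from any fold. For $i$ in fold $j$, put $\hat\phi_i(g)=\phi(O_i;g,\hat\eta_j)$. Let $\hat\Delta(g)$ and $\hat\sigma^2(g)$ be the empirical mean and variance of these $n$ scores.

We use the two floors of [1], but allow the scale floor $s_n\in(0,1]$ to tend to zero. With $\hat s(g)=\hat\sigma(g)\vee s_n$ and independent standard normal $\xi_i$, define
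$$
T_n=\sup_{g\in\mathcal G_n}\frac{\sqrt n|\hat\Delta(g)-\Delta(g)|}{\hat s(g)},\qquad
T_n^*=\sup_{g\in\mathcal G_n}\frac{|\sum_i\xi_i\{\hat\phi_i(g)-\hat\Delta(g)\}|}{\sqrt n\,\hat s(g)}.
$$
Let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data, and put $\hat c=\hat c_{1-\alpha}\vee c_{\min}$. The band is
$$
\mathcal C_n(g)=\big[\hat\Delta(g)\pm\hat c\,\hat s(g)/\sqrt n\big].
$$
The bootstrap holds the anchors fixed and makes no correction for their reuse.

**Regularity.** We impose three conditions.

(B1) *Identification.* Consistency and no interference hold, $Y(a)\perp A\mid X$ for each $a$, and $\epsilon\le\pi\le1-\epsilon$.

(B2) *Learners.* The fits are jointly measurable, any internal randomness is independent of the data, and $\epsilon\le\hat\pi_j\le1-\epsilon$. There are nonrandom measurable reference regressions $\bar m_a$ such that either $\bar m=m$, or $\hat\pi_j=\pi$ for all $j$. Both $\hat m_{a,j}$ and $\bar m_a$ take values in $[0,1]$, and are nondecreasing and right-continuous in $t$ along every path the design can produce.

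Put $\bar\eta=(\pi,\bar m_0,\bar m_1)$ and
$$
\psi_g=\phi(\cdot;g,\bar\eta)-\Delta(g),\qquad\sigma(g)=\|\psi_g\|_{P,2},\qquad s(g)=\sigma(g)\vee s_n.
$$
By (1), $P\psi_g=0$. Define
$$
r_m=\max_{a,j}\sup_{g\in\mathcal G_n}\|\hat m_{a,j}(g;\cdot)-\bar m_a(g;\cdot)\|_{P,2},\qquad r_\pi=\max_j\|\hat\pi_j-\pi\|_{P,2},
$$
and $L_n=\log(eNn^k/s_n)$. Take $\kappa_n=\sqrt{L_n}$ in general. If $\Pr\{\inf_{\mathcal G_n}\sigma\ge s_n\}\to1$, one may take $\kappa_n=1$.

(B3) *Rates.*
$$
\frac{\kappa_n}{s_n}\Big\{L_n^{3/2}\sqrt{\frac{\log n}{n}}+(r_m+r_\pi)L_n+\sqrt{nL_n}\,r_mr_\pi\Big\}\to_P0.
$$

Given the data, let $G$ be a separable centered Gaussian process on $\mathcal G_n$ with covariance $P\psi_g\psi_{g'}$. Put $V_n=\sup_{\mathcal G_n}|G(g)|/s(g)$.

**Theorem 5.1 (Same-sample simultaneous inference).** *Under (B1)–(B3), the following hold.*

*(a) The estimator is uniformly linear:*
$$
\sup_{g\in\mathcal G_n}\big|\sqrt n\{\hat\Delta(g)-\Delta(g)\}-\mathbb G_n\psi_g\big|=o_P\Big(\frac{s_n}{\kappa_n\sqrt{L_n}}\Big).
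$$

*(b) The cutoff satisfies $\hat c\le C\sqrt{L_n}$, and*
$$
\liminf_{n\to\infty}\Pr\{\Delta(g)\in\mathcal C_n(g)\text{ for all }g\in\mathcal G_n\}\ge1-\alpha.
$$

*(c) If also $\Pr\{\sup_{\mathcal G_n}\sigma\ge cs_n\}\to1$ for some constant $c>0$, then*
$$
\Pr(T_n\le\hat c_{1-\alpha})\to1-\alpha,\qquad\sup_t|\Pr(T_n\le t)-\Pr(V_n\le t)|\to0.
$$
*The second limit also holds with $s(g)$ in place of $\hat s(g)$ in $T_n$.*

The proof is in Appendix B.

To recover [1, Theorem 5.1 and Corollary 5.2], take $k=0$, one-point paths, $\kappa_n=1$, and a fixed $s_n$ below their lower bound on $\sigma$. Monotonicity is then vacuous and the scale floor is asymptotically inactive. The nuisance terms in (B3) become their condition (A3). Their correlation condition (A5) is not needed, and their dimension condition weakens to $\log^3(eN)\log n=o(n)$. Their conditional statements follow by conditioning on the auxiliary information and passing to almost surely convergent subsequences.

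Taking $k=0$, half-line paths, and fixed $N$ and $s_n$ gives the coverage guarantee of [1, Theorem 5.3] in its regimes (i) and (iii), now along sequences of laws.

Since the law may change with $n$, coverage is uniform over any class on which the conditions hold uniformly. In a randomized experiment this class can be unrestricted.

**Corollary 5.2 (Randomized experiments).** *Use the observed-anchor design, the known propensity, $\hat m_{a,j}\equiv1/2$, and $s_n=1\wedge\{(\log n)^3/\sqrt n\}$. Then*
$$
\liminf_{n\to\infty}\ \inf_{(\Omega,d),\,P}\ \Pr\{\Delta(Y_i,t)\in\mathcal C_n(Y_i,t)\text{ for all }i\le n,\ t\ge0\}\ge1-\alpha,
$$
*where the infimum is over all separable metric spaces and all laws satisfying (B1). The half-width at $g$ is at most $C\{\hat\sigma(g)\sqrt{\log n/n}+(\log n)^{7/2}/n\}$.*

*Proof.* Take $\bar m_a\equiv1/2$. Then $r_m=r_\pi=0$ and $L_n\asymp\log n$, so the expression in (B3) is $O\{(\log n)^{-1/2}\}$. Apply Theorem 5.1(b) along a sequence that comes within $1/n$ of the infimum. ∎

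### 5.2 Decoupling the Design

The next inequality takes the place of an independent design sample. Let $W=(W_1,\dots,W_n)$ and $W'$ be independent i.i.d. samples from one law on a measurable space $\mathcal S$, with $n\ge2$.

**Theorem 5.3 (Additive decoupling).** *Let $H_0,\dots,H_B:\mathcal S^k\times\mathcal S^n\to\mathbb R$ be bounded and measurable. Suppose each $H_b(w;x)$ is symmetric in the entries of $x$ and changes by at most $\beta$ when one entry of $x$ is replaced. Put*
$$
M(x)=\Big(\max_{I\in[n]^k}H_b(W_I;x)\Big)_{b=0}^B.
$$
*For every $f:\mathbb R^{B+1}\to\mathbb R$ that is 1-Lipschitz in the maximum norm,*
$$
|\mathbb Ef(M(W))-\mathbb Ef(M(W'))|\le(8B+10)\,k\beta.
$$

No regularity in $w$ is assumed, and the number of tuples does not appear. The order $k\beta$ is optimal. To see this, take an atomless law and $k\le n$, and let $H_0(w;x)$ be $\beta$ times the number of distinct entries of $w$ that occur in $x$. Then $M(W)=k\beta$ and $M(W')=0$.

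In our application with nondegenerate scores, $\beta$ is of order $n^{-1/2}$ up to a logarithm. A maximum over $n^k$ cells can fluctuate on a scale as small as $(k\log n)^{-1/2}$. The error $k\beta$ reaches this scale near $k=n^{1/3}$.

### 5.3 Design and Interpretation

**Searching for anchors.** Once the cutoff has been computed over $\mathcal G_n$, any data-dependent subset of $\mathcal G_n$ inherits the coverage guarantee. The observed-anchor design therefore permits medoids, MaxMin anchors, empirical quantile radii, trimming, and selection of the largest estimated effect, all on the analysis sample.

**Nuisance learning.** Condition (B3) asks for regressions that are accurate at all generated anchors. This does not require an entropy bound on $\Omega$.

**Proposition 5.4 (A partition learner).** *Assume (B1), $k\ge1$, $L_n=o(n)$, and training sizes proportional to $n$. Let $X\in[0,1]^q$, and suppose $|m_a(g;x)-m_a(g;x')|\le K\|x-x'\|^\gamma$ for all $a,g,x,x'$, with $q$, $K$ and $\gamma\in(0,1]$ fixed. Partition $[0,1]^q$ into cubes of side $h\asymp(L_n/n)^{1/(2\gamma+q)}$. Estimate $m_a$ by the training empirical distribution function of $d(\omega,Y)$ in each cube and arm, using the constant one if it is empty. Then, with $\bar m=m$,*
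$$
r_m=O_P\{(L_n/n)^{\gamma/(2\gamma+q)}\}.
$$

**Global testing.** Reject the null $\Delta\equiv0$ when some interval excludes zero. By Theorem 5.1(b), this test has asymptotic level at most $\alpha$. A fixed finite set of anchors can miss an effect at every radius [1, Proposition D.2]. The observed anchors detect every effect visible from the support of $P_Y$, the law of $Y$.

**Proposition 5.5 (Consistency).** *Fix the space and law, and assume (B1)–(B3) for the observed-anchor design. If $\Delta(\omega,t)\ne0$ for some $\omega\in\operatorname{supp}P_Y$ and $t\ge0$, the test rejects with probability tending to one.*

### 5.4 A Continuum of Anchors

The interval $\mathcal C_n(g)$ can be evaluated at any cell, using the cutoff from the observed anchors. Let $E_n$ be the set of $\omega\in\Omega$ at which it misses $\Delta(\omega,t)$ for some $t\ge0$.

**Proposition 5.6 (Almost all anchors).**

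*(a) Assume (B1)–(B3) for the observed-anchor design, with the supremum in $r_m$ extended to all anchors in $\operatorname{supp}P_Y$. For every $a_n\to\infty$,*
$$
\liminf_{n\to\infty}\Pr\{Y_i\notin E_n\text{ for all }i,\text{ and }P_Y(E_n)\le a_n/n\}\ge1-\alpha.
$$

*(b) Let $\Omega$ be the unit sphere of $\ell^2$, let $\pi=1/2$, and fix $n$. Suppose a band covers all cells with probability at least $1-\alpha$ under every outcome law. For every $\varepsilon>0$, there is a law with no treatment effect under which some interval contains both 0 and 1 with probability at least $1-2\alpha-\varepsilon$.*

Part (b) is a standard mixture argument, included to explain the exceptional set in (a). Propositions 5.4–5.6 are proved in Appendix D.

## 6 Sharpness

With $N=1$, known nuisances, and variances bounded below, Theorem 5.1 applies whenever $k^3\log^4n=o(n)$. This range of $k$ is optimal up to a factor $\log n$.

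**Theorem 6.1 (Failure from data reuse).** *Suppose $k^3\log n/n\to\infty$ and $k\log n=o(\sqrt n)$. There are finite subsets of Euclidean spaces, randomized experiments with $Y(0)=Y(1)$, and designs of order $k$ and size one with $\sigma\equiv1$ on $\mathcal G_n$, for which the band with true nuisances and $s_n=1/2$ behaves as follows.*

*(a) Its simultaneous coverage tends to zero.*

*(b) If the design map is applied instead to an independent sample of size $n$, its simultaneous coverage tends to $1-\alpha$.*

The two grids have the same distribution, so the failure in (a) comes from reuse of the sample. The proof is in Appendix C.

## 7 Discussion and Limitations

Profile bands do not need a separate design sample when each candidate anchor is generated by few observations. The final choice among the candidates may use all the data.

Coverage is unconditional, since the grid may reveal every outcome. The cutoff must be computed over the whole generated family. This is expensive for large $k$ and conservative for a selected subset, and a small external grid can give shorter intervals. We have not treated regime (ii) of [1], which combines an estimated parametric propensity with a misspecified regression. The logarithmic gap in Section 6 remains open. The coverage results are asymptotic, and we report no simulations.

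## Appendix A: Proof of the Decoupling Inequality

The case $k=0$ is trivial, so let $k\ge1$. For $0\le l\le n$, set
$$
x^l=(W_1,\dots,W_l,W'_{l+1},\dots,W'_n).
$$
Let $c_l^-(I)$ and $c_l^+(I)$ count the distinct entries of $I$ that are at most $l$ and greater than $l$, respectively. Define penalized maxima
$$
M_l^\pm=\Big(\max_I\{H_b(W_I;x^l)-2\beta c_l^\pm(I)\}\Big)_{b=0}^B.
$$
Then $M_0^-=M(W')$, $M_n^+=M(W)$, and $\|M_l^--M_l^+\|_\infty\le2k\beta$. With $h=\lfloor n/2\rfloor$, we pass through
$$
M_0^-,\dots,M_h^-,\ M_h^+,\dots,M_n^+.
$$

**One replacement.** Consider stages $l-1$ and $l$ with the same sign. Index $l$ is penalized in exactly one of them. Let $U$ be the vector of maxima at the stage where it is not penalized, and $\tilde U$ the vector at the other stage. Let $U^\circ$ and $\tilde U^\circ$ be the corresponding maxima over tuples that avoid $l$.

For tuples that avoid $l$, the penalties at the two stages agree and $W_I$ does not involve $W_l$. Interchanging $W_l$ and $W'_l$ therefore shows that $U^\circ$ and $\tilde U^\circ$ have the same law.

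In passing from $U$ to $\tilde U$, the objective of a tuple that avoids $l$ changes by at most $\beta$. The objective of a tuple that contains $l$ decreases by an amount in $[\beta,3\beta]$. Hence
$$
\|U-\tilde U\|_\infty\le3\beta,\qquad\|U^\circ-\tilde U^\circ\|_\infty\le\beta,\qquad U=U^\circ\ \Longrightarrow\ \tilde U=\tilde U^\circ.
$$
It follows that
$$
|\mathbb Ef(U)-\mathbb Ef(\tilde U)|=\big|\mathbb E\{f(U)-f(\tilde U)-f(U^\circ)+f(\tilde U^\circ)\}\big|\le4\beta\Pr(U\ne U^\circ).
$$

**Counting essential indices.** At the stage defining $U$, call $i$ *essential* if, for some $b$, every maximizing tuple contains $i$. At most $(B+1)k$ indices are essential, and $U\ne U^\circ$ exactly when $l$ is essential.

Permute the $W_i$ whose indices are unpenalized at this stage. This preserves the joint law and the penalties. It leaves the hybrid sample unchanged for the minus sign and permutes it for the plus sign. By symmetry of $H_b$, all unpenalized indices are equally likely to be essential.

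There are $n-l+1$ unpenalized indices for the minus sign, where $l\le h$. There are $l$ for the plus sign, where $l>h$. Both numbers are at least $n/2$, so
$$
\Pr(U\ne U^\circ)\le2(B+1)k/n.
$$
The $n$ replacements contribute at most $8(B+1)k\beta$, and the change of sign contributes at most $2k\beta$. This proves Theorem 5.3. ∎

## Appendix B: Proofs for Estimation and Inference

### B.1 Cited Inequalities

Besides Bernstein's inequality and Dudley's entropy bound, we use three results.

**(F1) Local maximal inequality** [19, Corollary 5.1; 20]. Let $\mathcal F$ be pointwise measurable and bounded by $C_0$. Suppose its $L^2(Q)$ covering numbers at radius $v\in(0,1]$ are at most $(C_0/v)^4$ for every probability measure $Q$, and $\sup_{\mathcal F}\|f\|_{P,2}\le C_0\delta$ with $0<\delta\le1$. For $n'\le n$ i.i.d. observations and $x\ge\log(e/\delta)$, with probability at least $1-e^{-x}$,
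$$
\sup_{f\in\mathcal F}\Big|\sum_{i\le n'}\{f(O_i)-Pf\}\Big|\le C(\delta\sqrt{nx}+x).
$$
Here $C$ depends only on $C_0$.

**(F2) Gaussian approximation** [10, Theorem 1]. Let $U_i\in\mathbb R^p$ be i.i.d. and centered, with unit coordinate variances and $\|U_i\|_\infty\le K$. The probabilities of any rectangle under $n^{-1/2}\sum_iU_i$ and under the centered Gaussian law with the same covariance differ by at most $CK\log^{3/2}(ep)/\sqrt n$. The constant is absolute and the covariance is unrestricted.

**(F3) Nazarov's inequality** [21]. If a centered Gaussian vector in $\mathbb R^p$ has all standard deviations at least $\tau$, its maximum norm falls in any interval of length $v$ with probability at most $Cv\sqrt{\log(ep)}/\tau$.

### B.2 Scales and Rounding

Condition on the fold partition, and write $L=L_n$ and $\kappa=\kappa_n$. By (B3), there is a deterministic sequence $\zeta=\zeta_n\to0$ in $(0,1]$ such that
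$$
\frac{\kappa L^{3/2}\sqrt{\log n}}{s_n\sqrt n}\le\zeta^2\tag{2}
$$
for large $n$ and, with probability tending to one,
$$
r_m+r_\pi\le\delta:=\frac{\zeta s_n}{\kappa L},\qquad\sqrt n\,r_mr_\pi\le\delta\sqrt L.\tag{3}
$$
Set
$$
\ell=\log(e/\zeta),\qquad\Lambda=L\ell,\qquad u=\frac{\zeta^{3/4}}{\kappa\sqrt L},\qquad\tau=\frac{\zeta^{1/2}}\kappa.
$$
We will compare maxima at resolution $u$ and discard cells whose standardized standard deviation is below $\tau$. For large $n$, the definitions and (2) give
$$
k\le L,\quad\log(e/\delta)\le C\Lambda,\quad\sqrt{\Lambda/n}\le\delta,\quad\delta\sqrt\Lambda/s_n=o(u),\quad u\sqrt\Lambda/\tau\to0.\tag{4}
$$

We round radii by the monotone-path construction of [1, Lemma B.2]. A cell on several paths is counted separately on each. Along a path with anchor $\omega$, the function
$$
\mu(t)=P\{Z(\omega,t)+\bar m_0(\omega,t;X)+\bar m_1(\omega,t;X)\}\in[0,3]
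$$
is nondecreasing and right-continuous. For $g=(\omega,t)$, let $\bar g=(\omega,\bar t)$, where $\bar t$ is the least radius on the path with $\lfloor\mu(\bar t)/\delta^2\rfloor=\lfloor\mu(t)/\delta^2\rfloor$. Each path has at most $1+3/\delta^2$ rounded cells, which are measurable functions of its generating tuple. The total number of rounded cells is at most $e^{C\Lambda}$.

The score is a linear combination of $Z$, $\bar m_0$ and $\bar m_1$, with bounded coefficients that do not depend on $g$. Their increments from $\bar g$ to $g$ lie in $[0,1]$ and have total mean at most $\delta^2$. Thus
$$
\|\phi(\cdot;g,\bar\eta)-\phi(\cdot;\bar g,\bar\eta)\|_{P,2}\le C\delta,\qquad|\sigma(g)-\sigma(\bar g)|\le C\delta.\tag{5}
$$
The same construction works for any probability measure $Q$, at any resolution, and for $\hat\eta_j$. Along one path, each of these score classes therefore has $L^2(Q)$ covering numbers at most $(C/v)^2$ for $v\in(0,1]$.

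### B.3 Reduction to Oracle Scores

Let $\xi_{i0}=1$, and let $\xi_{ib}$, $b\ge1$, be independent standard normal multipliers. Define
$$
Q_b(g)=\frac{\sum_i\xi_{ib}\psi_g(O_i)}{\sqrt n\,s(g)}\quad(b\ge0),
$$
$$
\hat Q_0(g)=\frac{\sqrt n\{\hat\Delta(g)-\Delta(g)\}}{\hat s(g)},\qquad\hat Q_b(g)=\frac{\sum_i\xi_{ib}\{\hat\phi_i(g)-\hat\Delta(g)\}}{\sqrt n\,\hat s(g)}\quad(b\ge1).
$$
Suprema over $g$ are over $\mathcal G_n$.

**Lemma B.1 (Uniform reduction).** *Theorem 5.1(a) holds, and for each fixed $b\ge0$,*
$$
\sup_g|\hat Q_b(g)-Q_b(\bar g)|=o_P(u),\qquad\sup_g\frac{s(\bar g)|Q_b(\bar g)|}{\sigma(\bar g)+\delta}=O_P(\sqrt\Lambda).
$$

*Proof.* Put $e_{j,g}=\phi(\cdot;g,\hat\eta_j)-\phi(\cdot;\bar g,\bar\eta)$, and write $e_i(g)=e_{j,g}(O_i)$ for $i$ in fold $j$. Along a path, the classes $\{e_{j,g}\}$ and $\{e_{j,g}^2\}$ are bounded and have covering numbers at most $(C/v)^4$. They are right-continuous in $t$, hence pointwise measurable. On the event (3), their $L^2(P)$ radii are at most $C\delta$, by (5) and the bounds on the propensities.

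*Perturbations.* Fix $(j,\nu,I)$. Condition on $O_I$, the observations outside fold $j$, and the learner's randomness. This fixes both classes along $\Gamma_\nu(O_I)$, while the remaining observations in fold $j$ are i.i.d.

Whenever the radii of the classes are at most $C\delta$, apply (F1) with $x$ a large multiple of $\Lambda$. The at most $k$ omitted observations add at most $Ck\le C\Lambda$ to each sum. A union bound over the at most $Je^L$ triples, together with (3) and (4), gives
$$
\sup_g\Big|\frac1{\sqrt n}\sum_j\sum_{i\in\text{fold }j}\{e_i(g)-Pe_{j,g}\}\Big|\le C\delta\sqrt\Lambda,\qquad\sup_g\frac1n\sum_ie_i(g)^2\le C\delta^2\tag{6}
$$
with probability tending to one.

By (1) and (B2), $|P\phi(\cdot;g,\hat\eta_j)-\Delta(g)|\le Cr_mr_\pi$. Therefore
$$
\sup_g\big|\sqrt n\{\hat\Delta(g)-\Delta(g)\}-\mathbb G_n\psi_{\bar g}\big|=O_P(\delta\sqrt\Lambda)=o_P(s_nu).\tag{7}
$$
Using $\bar\eta$ in place of $\hat\eta_j$ gives the same bound for $\sup_g|\mathbb G_n\psi_g-\mathbb G_n\psi_{\bar g}|$. This proves Theorem 5.1(a).

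*Variances.* Condition on $O_I$ alone, apply Bernstein's inequality to the other observations, and take a union bound over the rounded cells. With probability tending to one, for all $g$,
$$
|\mathbb G_n\psi_{\bar g}|+|\mathbb G_n\psi_{\bar g}^2|\le C\{\sigma(\bar g)\sqrt\Lambda+\Lambda/\sqrt n\}\le C\{\sigma(\bar g)+\delta\}\sqrt\Lambda.
$$
Hence $|P_n\psi_{\bar g}|\le C\delta$ and $|P_n\psi_{\bar g}^2-\sigma^2(\bar g)|\le C\{\sigma(\bar g)+\delta\}\delta$. Treating $\sigma(\bar g)\ge\delta$ and $\sigma(\bar g)<\delta$ separately yields
$$
|(P_n\psi_{\bar g}^2)^{1/2}-\sigma(\bar g)|\le C\delta.
$$
These bounds prove the second claim of the lemma for $b=0$. For $b\ge1$, it follows from the Gaussian maximal inequality given the data.

Now write
$$
\hat\phi_i(g)-\hat\Delta(g)=\psi_{\bar g}(O_i)+e_i(g)-\Big\{P_n\psi_{\bar g}+\frac1n\sum_{i'}e_{i'}(g)\Big\}.\tag{8}
$$
The term in braces is uniformly $O_P(\delta)$. By (6) and the triangle inequality for the empirical norm,
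$$
\sup_g|\hat s(g)-s(\bar g)|\le\sup_g|\hat\sigma(g)-\sigma(\bar g)|=O_P(\delta).\tag{9}
$$

*Multipliers.* In the empirical norm, the vectors $(e_i(g))_{i\le n}$ have covering numbers at most $e^L(C/v)^{4J}$. On (6) their radius is at most $C\delta$. Dudley's bound and (8) show that, for $b\ge1$,
$$
\sup_g|\hat s(g)\hat Q_b(g)-s(\bar g)Q_b(\bar g)|=O_P(\delta\sqrt\Lambda).
$$
For $b=0$ this is (7). Since $\sup_g|Q_b(\bar g)|=O_P(\sqrt\Lambda)$ and $\hat s\ge s_n$, equation (9) gives
$$
\sup_g|\hat Q_b(g)-Q_b(\bar g)|=O_P(\delta\sqrt\Lambda/s_n)=o_P(u).\qquad∎
$$

Call a rounded cell *active* if $\sigma(\bar g)\ge\tau s(\bar g)$, and let $p$ be the number of active cells. Let $S_b$ and $R_b$ be the maxima of $|Q_b|$ over active and inactive rounded cells, with empty maxima equal to zero.

In the nondegenerate case $\kappa=1$, all rounded cells are active with probability tending to one. If $\kappa=\sqrt L$, Lemma B.1 gives $R_b=O_P\{(\tau+\delta/s_n)\sqrt\Lambda\}=o_P(1)$. In either case $T^{(b)}=\sup_g|\hat Q_b(g)|$ satisfies
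$$
T^{(b)}=S_b\vee R_b+o_P(u),\qquad R_b=o_P(1).\tag{10}
$$
Here $T^{(0)}=T_n$. Given the data, the $T^{(b)}$ with $b\ge1$ are independent copies of $T_n^*$.

### B.4 Decoupled Replicates

Fix integers $1\le r\le B$ and put $S=(S_0,\dots,S_B)$. Constants in this subsection may depend on $B$. For $z\in\mathbb R^{B+1}$, let $\chi_r(z)$ be $z_0$ minus the $r$th largest of $z_1,\dots,z_B$. This function is 2-Lipschitz in the maximum norm.

Write $\mathbf O=(O_1,\dots,O_n)$. Let $V^\circ$ be the maximum of $|G(g)|/s(g)$ over active cells, and let $F$ be its distribution function given $\mathbf O$.

**Lemma B.2 (Joint approximation).** *There is a random vector $S'$, equal to zero when $p=0$, with the following properties.*

*(i) Uniformly over Borel sets $\mathcal A\subseteq\mathbb R^{B+1}$,*
$$
\Pr(S\in\mathcal A)\le\Pr(S'\in\mathcal A^u)+o(1),
$$
*where $\mathcal A^u$ is the open $u$-enlargement in the maximum norm. The same holds with $S$ and $S'$ interchanged.*

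*(ii) Uniformly over samples with $p\ge1$, $t\in\mathbb R$, and $|v|\le3u$,*
$$
F(t+v)=F(t)+o(1),\qquad\Pr(S'_b\le t\mid\mathbf O)=F(t)+o(1),
$$
$$
\Pr\{\chi_r(S')>v\mid\mathbf O\}=\frac r{B+1}+o(1).
$$

*Proof.* For $b\ge1$, let $\tilde\xi_{ib}$ be $\xi_{ib}\mathbf 1\{|\xi_{ib}|\le2\sqrt{\log n}\}$ rescaled to have variance one, and let $\tilde\xi_{i0}=1$. With probability tending to one no multiplier is truncated, and the rescaling factor is $1+O(1/n)$. Using these multipliers changes $S$ by $O_P(\sqrt\Lambda/n)=o_P(u)$.

Take $W_i=(O_i,\tilde\xi_{i1},\dots,\tilde\xi_{iB})$. Let $H_b(w;x)$ be the maximum of $|Q_b(g)|$, computed from the sample $x$, over the active cells generated by the tuple $w$. Whether a cell is active depends only on the cell and on nonrandom quantities. Thus Theorem 5.3 applies with $\beta=C\sqrt{\log n}/(s_n\sqrt n)$. By (2) and $k\le L$,
$$
k\beta\le C\zeta^2/(\kappa\sqrt L)=o(u).
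$$
Set $S'=M(W')$. Apply Theorem 5.3 to the $(2/u)$-Lipschitz function $z\mapsto\{1-2\operatorname{dist}(z,\mathcal A)/u\}_+$. This compares $M(W)$ and $S'$ in both directions with enlargement $u/2$ and error $o(1)$. Since $S=M(W)+o_P(u)$, part (i) follows.

For (ii), condition on a sample $\mathbf O$ with $p\ge1$. By (F3) and (4), $F$ is continuous and $F(t+v)=F(t)+o(1)$.

The vectors with entries $\tilde\xi'_{ib}\psi_g(O'_i)/\sigma(g)$, indexed by $0\le b\le B$ and active $g$, are now i.i.d. and centered, with unit coordinate variances. Their entries are bounded by $C\sqrt{\log n}/(\tau s_n)$. Because $\mathbb E\tilde\xi_{ib}\tilde\xi_{ib'}=\mathbf 1\{b=b'\}$, their covariance is block diagonal with identical blocks. Hence (F2) and (2) give
$$
\sup_{t_0,\dots,t_B}\Big|\Pr(S'_b\le t_b\text{ for all }b\mid\mathbf O)-\prod_bF(t_b)\Big|\le\frac{C\Lambda^{3/2}\sqrt{\log n}}{\tau s_n\sqrt n}\le C(\zeta\ell)^{3/2}\to0.
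$$
This proves the second claim of (ii). It also shows that, along any sequence of samples with $p\ge1$, the vector $U=(F(S'_b))_b$ converges in law to independent uniform variables.

By monotonicity of $F$ and the first claim, $\chi_r(S')>v$ implies $\chi_r(U)\ge-o(1)$, and $\chi_r(S')\le v$ implies $\chi_r(U)\le o(1)$. For independent uniforms, $\chi_r$ has no atom at zero and is positive with probability $r/(B+1)$. This proves the last claim. ∎

### B.5 Proof of Theorem 5.1

Part (a) was proved in Lemma B.1.

**Size of the cutoff.** In the empirical norm $\|\cdot\|_n$, centering is a contraction and $z\mapsto z/(\|z\|_n\vee s_n)$ is $(1/s_n)$-Lipschitz. The standardized score vectors therefore lie in the unit ball and have covering numbers at most $Nn^k\{C/(s_nv)\}^{2J}$. Dudley's bound gives $\mathbb E(T_n^*\mid\text{data})\le C\sqrt L$. Markov's inequality then gives $\hat c\le C\sqrt L$.

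**Coverage.** Fix $q\in(\alpha,1)$ and $B$. Put $r=\lceil qB\rceil$ and $\mathbf T=(T^{(0)},\dots,T^{(B)})$. If $T_n>\hat c_{1-\alpha}$, each replicate is at least $T_n$ with conditional probability at most $\alpha$. Chebyshev's inequality for the number of such replicates gives
$$
\Pr(T_n>\hat c)\le\Pr\{T_n>c_{\min},\ \chi_r(\mathbf T)>0\}+\frac1{4B(q-\alpha)^2}.
$$
By (10), outside an event of vanishing probability, $T_n>c_{\min}$ implies $S_0>c_{\min}/2$ and $T_n\le S_0+u/2$. Likewise $T^{(b)}\ge S_b-u/2$ for all $b\le B$. The probability on the right is therefore at most
$$
\begin{aligned}
\Pr\{S_0>c_{\min}/2,\ \chi_r(S)>-u\}+o(1)&\le\Pr\{S'_0>0,\ \chi_r(S')>-3u\}+o(1)\\
&\le\frac r{B+1}+o(1).
\end{aligned}
$$
Here we used Lemma B.2, the limit $u\to0$, and the fact that $S'_0>0$ forces $p\ge1$. Let $n\to\infty$, then $B\to\infty$, then $q\downarrow\alpha$. This proves (b).

**Exactness.** Under the hypothesis of (c), equation (5) and $\delta=o(s_n)$ show that, with probability tending to one, some rounded cell has $\sigma(\bar g)/s(\bar g)\ge c':=1\wedge(c/2)$. For large $n$ this cell is active, so $p\ge1$ and $F(t)\le t/c'$ for $t>0$.

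Lemma B.2 now gives $\limsup_n\Pr(S_b\le t)\le t/c'$ for every $t>0$. Thus $\Pr(R_b>S_b)\to0$, and (10) becomes $\mathbf T=S+o_P(u)$. Applying Lemma B.2 in both directions yields
$$
\Pr\{\chi_r(\mathbf T)>0\}\to\frac r{B+1}\qquad\text{for all fixed }1\le r\le B.
$$

The Chebyshev argument above gives $\limsup_n\Pr(T_n>\hat c_{1-\alpha})\le\alpha$. Conversely, if $T_n\le\hat c_{1-\alpha}$, each replicate is at least $T_n$ with conditional probability at least $\alpha$. For $q\in(0,\alpha)$ and $r=\lceil qB\rceil$, it follows that
$$
\Pr(T_n\le\hat c_{1-\alpha})\le\Pr\{\chi_r(\mathbf T)\le0\}+\frac1{4B(\alpha-q)^2}.
$$
Letting $n\to\infty$, $B\to\infty$, and $q\uparrow\alpha$ proves the first limit in (c).

**Gaussian approximation.** Since $T_n=S_0+o_P(u)$, Lemma B.2 gives $\Pr(T_n\le t)=\mathbb EF(t)+o(1)$ uniformly in $t$.

By (5), the covering bound of Section B.2, and Dudley's bound, $\sup_g|G(g)-G(\bar g)|=O_P(\delta\sqrt\Lambda)$. The Gaussian maximal inequality gives $\sup_g|G(\bar g)|/\{\sigma(\bar g)+\delta\}=O_P(\sqrt\Lambda)$. As in (10), and using $F(t)\le t/c'$ again, we obtain $V_n=V^\circ+o_P(u)$. The first claim of Lemma B.2(ii) then gives $\Pr(V_n\le t)=\mathbb EF(t)+o(1)$ uniformly in $t$.

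Finally, by (5) and (9), replacing $\hat s$ by $s$ changes $T_n$ by $O_P(\delta\sqrt\Lambda/s_n)=o_P(u)$. ∎

## Appendix C: Proof of Sharpness

Write $\bar\Phi$ for the standard normal upper tail. We use two classical facts.

- A sum of $n$ independent fair signs exceeds $x\sqrt n$ with probability $\{1+o(1)\}\bar\Phi(x)$ for $0\le x=o(n^{1/4})$. This is Cramér's theorem with vanishing third cumulant [22, Chapter VIII].
- If $G_1,\dots,G_p$ are jointly normal and standard, with correlations $|\rho_{jj'}|\le1/2$, then for $t>0$ the normal comparison lemma [23, Section 11.1] gives

$$
\Big|\Pr\big(\max_j|G_j|\le t\big)-\{1-2\bar\Phi(t)\}^p\Big|\le C\sum_{j<j'}|\rho_{jj'}|e^{-t^2/(1+|\rho_{jj'}|)}.\tag{11}
$$

**Construction.** Let $X$ be uniform on $[n^3]$, let $A$ be a fair coin, and let $Y(0)=Y(1)=Y$ be uniform on $\{-1,1\}^D$, all independently. The $D$ coordinates consist of one default coordinate and one block of length $K$ for each $k$-subset of $[n^3]$. Choose $K$ so that $n^k(1-2^{-k})^K\to0$.

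Let $\Omega$ consist of the cube and the standard basis vectors $\mathbf e_j$, with the Euclidean metric. For the cell $g_j=(\mathbf e_j,\sqrt D)$ we have $Z(g_j)=\mathbf 1\{Y^{(j)}=1\}$, where $Y^{(j)}$ is the $j$th coordinate. Hence $m_a(g_j;\cdot)=1/2$ and
$$
\psi_{g_j}=(2A-1)Y^{(j)}.
$$
The variables $\psi_{g_j}(O_i)$ are independent fair signs, independent of the covariates.

Given a $k$-tuple with distinct covariates, the design map inspects the block indexed by those covariates. It returns the first cell in that block at which all $k$ scores equal $+1$. If the covariates are not distinct or there is no such cell, it returns the default cell.

With probability tending to one, all $X_i$ are distinct and every search in a block succeeds. On this event the grid consists of $M=\binom nk$ selected cells and the default cell. Note that $\log M\asymp k\log n=o(\sqrt n)$.

**Proof of Theorem 6.1(a).** In each block, the search reads only the $k$ observations that index the block. Condition on the covariates and on these entries, within the event above. The $M$ selected score sums are then independent, and each equals $k$ plus a sum of $n-k$ fair signs.

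Define $z$ by $2(M+1)\bar\Phi(z)=\alpha$, so that $z^2\sim2\log M$. The bootstrap coordinates have variance at most one, so a union bound gives $\hat c\le z$ for large $n$. Since $\hat s\le1$, coverage requires every selected sum to be at most $z\sqrt n$.

Put $x=(z\sqrt n-k)/\sqrt{n-k}$. Then $x\sim z=o(n^{1/4})$ and
$$
z^2-x^2=\{2+o(1)\}\frac{zk}{\sqrt n}\asymp\sqrt{\frac{k^3\log n}n}\to\infty.
$$
Thus $\bar\Phi(x)/\bar\Phi(z)\to\infty$, and so $M\bar\Phi(x)\to\infty$. By Cramér's theorem, coverage is at most
$$
\big[1-\{1+o(1)\}\bar\Phi(x)\big]^M+o(1)\to0.
$$

**Proof of Theorem 6.1(b).** Condition on an independently generated grid of $p=M+1$ distinct cells. Its scores form an $n\times p$ array of independent fair signs. For fixed $\lambda>0$, define $t=t(\lambda)$ by $2p\bar\Phi(t)=\lambda$. Then $t^2=o(\sqrt n)$, and Cramér's theorem gives
$$
\Pr\big(\max_j|\mathbb G_n\psi_{g_j}|\le t\big)\to e^{-\lambda}.
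$$

Given the data, the sums $n^{-1/2}\sum_i\xi_i\psi_{g_j}(O_i)$ are standard normal, with correlations $\rho_{jj'}=P_n\psi_{g_j}\psi_{g_{j'}}$. Each correlation is an average of $n$ fair signs. By Hoeffding's inequality, all are at most $1/2$ in absolute value with probability tending to one. By Cauchy–Schwarz,
$$
\mathbb E|\rho_{jj'}|e^{t^2|\rho_{jj'}|}\le n^{-1/2}\big(2e^{2t^4/n}\big)^{1/2}=O(n^{-1/2}).
$$
Since $1/(1+|\rho|)\ge1-|\rho|$ and $p^2e^{-t^2}=O(t^2)$, the right side of (11) has expectation $O(t^2/\sqrt n)\to0$. The conditional probability that all these multiplier sums lie in $[-t,t]$ therefore tends to $e^{-\lambda}$ in probability.

Finally, $\max_j|\hat\Delta(g_j)|=O_P(t/\sqrt n)$ and $\hat\sigma^2(g_j)=1-\hat\Delta(g_j)^2$. Centering and studentization change the two maxima by $O_P(t/\sqrt n+t^3/n)=o_P(1/t)$. Shifting $t$ by $o(1/t)$ changes $\lambda$ by $o(1)$, so both limits hold for $T_n$ and $T_n^*$.

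For any $0<\lambda_1<-\log(1-\alpha)<\lambda_2$, we thus have $t(\lambda_2)\le\hat c\le t(\lambda_1)$ with probability tending to one. Letting both values approach $-\log(1-\alpha)$ gives $\Pr(T_n\le\hat c)\to1-\alpha$. ∎

## Appendix D: Proofs for Learners and Anchors

**Proof of Proposition 5.4.** Fix $(\nu,I)$, a fold, a cube, and an arm $a$. Let $n_c$ be the number of training observations in this cube and arm. Condition on all $(X_i,A_i)$ and on $O_I$. Apart from at most $k$ observations, the distances to the anchor are independent, with distribution functions $m_a(\omega,\cdot;X_i)$.

Apply Hoeffding's inequality to the open and closed half-lines at the $j/n$-quantiles of their average distribution function, and interpolate by monotonicity. There are $O(n)$ cubes and $L_n\ge\log n$, so a union bound covers all choices. With probability tending to one, the error in every cube and arm is, uniformly over $\mathcal G_n$, at most
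$$
Ch^\gamma+C\min\Big\{1,\sqrt{L_n/n_c}+k/n_c\Big\}\le Ch^\gamma+C'\sqrt{L_n/(1+n_c)}.
$$
Constants here may depend on the fixed quantities in the proposition.

The count $n_c$ is binomial, so overlap gives $\Pr(X\in\text{cube})\,\mathbb E(1+n_c)^{-1}\le C/n$. Summing over cubes yields $r_m^2=O_P\{h^{2\gamma}+L_n/(nh^q)\}$, which is the claim. ∎

**Proof of Proposition 5.5.** If $d(\omega',\omega)\le\rho$, the triangle inequality gives
$$
|\Delta(\omega',t+\rho)-\Delta(\omega,t)|\le\sum_a\Pr\{t<d(\omega,Y(a))\le t+2\rho\}.
$$
For a small fixed $\rho>0$, this is at most $|\Delta(\omega,t)|/2$. Since $\omega\in\operatorname{supp}P_Y$, some $Y_i$ lies within $\rho$ of $\omega$ with probability tending to one. By Lemma B.1 and the bound on $\hat c$, all estimation errors and half-widths are uniformly $O_P(\sqrt{\Lambda/n})=o_P(1)$. The interval at $(Y_i,t+\rho)$ therefore excludes zero with probability tending to one. ∎

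**Proof of Proposition 5.6(a).** We may assume $a_n\le n$. Let $\hat h(\omega)=\sup_t|\hat Q_0(\omega,t)|$, so that $E_n=\{\hat h>\hat c\}$. Let $h(\omega;x)$ be the maximum of $|Q_0|$, computed from the sample $x$, over the rounded cells at $\omega$. It is symmetric in $x$, and replacing one observation changes it by at most $\beta_0=C/(s_n\sqrt n)=o(u)$.

Draw a fresh sample $O'_1,\dots,O'_n$. Its anchors add only $n$ paths to the union bounds in Lemma B.1. Hence $\hat h(\omega)=h(\omega;\mathbf O)+o_P(u)$ uniformly over the $2n$ original and fresh anchors.

We use leave-one-out exchangeability, as in the stability analysis of [24]. Give each of $O_1,\dots,O_n,O'_1$ the value of $h$ at its own outcome, computed from the other $n$ observations. The value of $O'_1$ is $h(Y'_1;\mathbf O)$, and it is strictly the largest with probability at most $1/(n+1)$. The value of $O_i$ is within $\beta_0$ of $h(Y_i;\mathbf O)$. So the expected number of fresh anchors with
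$$
h(Y'_j;\mathbf O)>\max_ih(Y_i;\mathbf O)+\beta_0
$$
is less than one.

Let $\tilde T$ be the maximum of $T_n$ and the $\lceil a_n/2\rceil$th largest of the $\hat h(Y'_j)$. By Markov's inequality, $\tilde T=T_n+o_P(u)$. Thus $\tilde T$ satisfies (10) with $b=0$, and it is independent of the multipliers. The coverage argument in Section B.5 gives $\liminf_n\Pr(\tilde T\le\hat c)\ge1-\alpha$.

If some $Y_i\in E_n$, then $\tilde T>\hat c$. If $P_Y(E_n)>a_n/n$, Chebyshev's inequality shows that at least $a_n/2$ fresh anchors lie in $E_n$ with conditional probability at least $1-4/a_n$, and again $\tilde T>\hat c$. This proves (a). ∎

**Proof of Proposition 5.6(b).** Use no covariates. Under $P_0$, let $Y(0)=Y(1)$ be uniform on $\{\pm D^{-1/2}\}^D\subset\ell^2$. Under $P_j$, $1\le j\le D$, change the $j$th coordinate of $Y(a)$ to $(2a-1)D^{-1/2}$. At $g_j=(\mathbf e_j,\sqrt2)$, the effect is 0 under $P_0$ and 1 under $P_j$.

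The likelihood ratio of the sample under $P_j$ relative to $P_0$ is
$$
\prod_{i=1}^n\{1+(2A_i-1)\sqrt D\,Y_i^{(j)}\}.
$$
Under $P_0$ these $D$ ratios are independent, with mean one and variance $2^n-1$. The mixture $D^{-1}\sum_jP_j^n$ is therefore within total variation $(2^n/D)^{1/2}$ of $P_0^n$. Choose $D$ so that this is at most $\varepsilon$.

Under the mixture, the interval at some $g_j$ contains 1 with probability at least $1-\alpha$. Under $P_0$, this event has probability at least $1-\alpha-\varepsilon$, while all intervals contain 0 with probability at least $1-\alpha$. Intersecting the two events proves (b). ∎
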